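\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\by}{{\bar y}}
\newcommand{\bpi}{{\bar\pi}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{The minimax error of reusing a multiclass test set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feldman, Frostig and Hardt showed that a test set that reports exact accuracies is harder to overfit when each point has many plausible labels. We determine how much protection multiple classes give when the test set may answer in any way it likes. Suppose that the $n$ test points are public, that their labels are drawn independently from unknown distributions, and that no label has probability above $1/m$. We prove that the smallest error with which $k$ adaptive accuracy queries can be answered is
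\[
\sqrt{\frac{\log 2k}{mn}}+\min\left\{\frac{k^{1/4}}{m\sqrt n},\ \frac{(\log 2k)^{1/3}}{m^{5/6}n^{1/3}}\right\}
\]
up to factors polylogarithmic in $n$, whenever this is below the trivial error $1/m$. The upper bound is attained by a mechanism that takes nearly linear time per query. The lower bound is an attack that works against every mechanism.

At small error, the number of queries that a test set can support therefore grows as $m^4$, whereas exact answers give growth linear in $m$. Once $m\ge\sqrt n$, any number of adaptive queries can be answered nearly as accurately as the same number of non-adaptive ones. We also show that these rates are out of reach for mechanisms whose answers track the empirical accuracy, which include the usual differentially private holdouts.
\end{abstract}

\section{Introduction}

Many benchmarks publish their test inputs, keep the labels secret, and go on scoring submissions for years. Each submission is designed with the earlier scores in view. Its score can therefore drift away from what the same predictions would earn on fresh labels.

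Feldman, Frostig and Hardt~\cite{FFH19} asked how this drift depends on the number of classes. They considered $n$ points with labels uniform over $m$ classes. Their upper bound, together with the attack of Acharya and Suresh~\cite{AS20}, shows that the largest bias obtainable from $k\le n/(2m)$ exact accuracies is $\tilde\Theta(\sqrt{k/(mn)})$. The lifespan of a test set thus grows linearly with $m$.

This benefit comes entirely from a smaller variance. A single score already has a standard error of about $1/\sqrt{mn}$, and reuse multiplies it by $\sqrt k$ whatever the value of $m$. The result also concerns just one way of running a benchmark. The owner of a test set is free to perturb or correct the scores, and wants to know how long the test set can be made to last.

We answer this question up to logarithmic factors. When a test set is run optimally, multiple classes reduce the cost of adaptivity itself, and about $\sqrt n$ of them remove it.

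\subsection{Our contributions}

There are $n$ public test points. The label $y_i$ of point $i$ is drawn independently from a distribution $\pi_i$ on a finite set $Y$. A query is a vector of predictions $q\in Y^n$. Its \emph{true accuracy} is $\frac1n\sum_i\pi_i(q_i)$, its expected score on a fresh labeling of the same points. A \emph{mechanism} sees the labels but not the distributions, and must estimate the true accuracy of $k$ queries. The analyst chooses the queries adaptively and may know the distributions.

We measure the effective number of classes by assuming that $\pi_i(y)\le 1/m$ for all $i$ and $y$. This formalizes the reading proposed in~\cite{FFH19}, in which $n$ counts the hard points and $m$ counts the plausible labels of each. The plausible labels may differ from point to point, and the mechanism is not told what they are. We take $|Y|\ge 2m$, so that the assumption does not determine the distributions. For $m=1$ there is no assumption at all, and this case includes binary classification.

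Our main result identifies the best achievable error. Define
\begin{equation}\label{eq:rate}
\Phi(n,m,k)=\min\left\{\frac1m,\ \sqrt{\frac{\log 2k}{mn}}+\min\left\{\frac{k^{1/4}}{m\sqrt n},\ \frac{(\log 2k)^{1/3}}{m^{5/6}n^{1/3}}\right\}\right\}.
\end{equation}

\begin{thm}\label{thm:main}
For all integers $n\ge2$ and $m,k\ge1$, the minimax expected value of the largest error over $k$ adaptive queries is
\[
\Omega\big(\Phi(n,m,k)/\log^{1/3}n\big)\qquad\text{and}\qquad O\big(\Phi(n,m,k)\log^{5/2}n\big).
\]
The upper bound is achieved with $O(n\log n)$ operations per query. Neither bound depends on $|Y|$.
\end{thm}

The term $\sqrt{\log(2k)/(mn)}$ is needed even for queries fixed in advance. The remaining term is the cost of adaptivity. We note three consequences, ignoring logarithmic factors.
\begin{enumerate}
\item \emph{Enough classes make adaptivity free.} If $m\ge\sqrt n$, the non-adaptive rate is achievable for every $k$. For $k$ polynomial in $n$, it is achievable exactly when $m^2\gtrsim\min\{k,n\}$.
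\item \emph{Below this threshold the lifespan is quartic in $m$.} At an error $\alpha$ between $(mn)^{-1/2}$ and $m^{-5/6}n^{-1/3}$, a test set supports $\alpha^4m^4n^2$ queries. With exact answers it supports $\alpha^2mn$. Above this range the number of queries becomes exponential in $\alpha^3m^{5/2}n$.
\item \emph{For binary labels the optimal error is $\min\{k^{1/4}/\sqrt n,\ (\log(2k)/n)^{1/3}\}$.} In particular, when the points are public and $k\le n^{2/3}$, no mechanism improves on the $k^{1/4}/\sqrt n$ rate of noise addition.
\end{enumerate}

The standard approach to reusable holdouts keeps each answer close to the empirical accuracy, and uses differential privacy to keep the empirical accuracy close to the truth. We call a mechanism \emph{faithful} if its error bound holds with respect to both quantities. Such mechanisms cannot collect the full benefit of multiple classes.

\begin{thm}[Faithful mechanisms, informal]\label{thm:faithful-intro}
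For $m\le n$, every faithful mechanism has error
\[
\Omega\left(\min\left\{\frac{k^{1/4}}{\sqrt{mn}},\ \frac1{m^{2/3}n^{1/3}}\right\}\right).
\]
\end{thm}

An optimal mechanism must therefore let the analyst overfit the labels and then discount the result. Table~\ref{tab:rates} compares the three ways of answering.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Answers & Error in units of $1/\sqrt{mn}$ & Source\\
\midrule
Exact (uniform labels, $k\le n/(2m)$) & $\sqrt k$ & \cite{FFH19,AS20}\\
Faithful & at least $\min\{k^{1/4},(n/m)^{1/6}\}$ & Theorem~\ref{thm:faithful-intro}\\
Optimal & $1+\min\{(k/m^2)^{1/4},(n/m^2)^{1/6}\}$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{The cost of adaptivity for $2\le m\le n$ and $k$ polynomial in $n$, up to logarithmic factors.}
\label{tab:rates}
\end{table}

\paragraph{The mechanism.}
We split the points secretly into $O(\log n)$ folds and pass each query through the folds in order. A fold takes the previous fold's answer, adds a learned linear correction, and compares the result with a noisy estimate from its own labels. Only a disagreement, which we call a \emph{miss}, reveals much about the fold. The correction to be learned is essentially the difference between the biases of two consecutive folds, and its squared norm is bounded in terms of their numbers of misses. The perceptron bound then shows that the number of misses halves from each fold to the next. The last fold never misses, and so it certifies every answer.

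The difficulty is that the folds are dependent. Each point has only one label, and evidence that a point lies in the first fold is evidence that it is absent from the last. This is where the classes help. A query tests only one of the plausible labels of a point. The evidence about the point's fold is therefore an average of about $m$ orthogonal martingales, and is smaller by a factor of $\sqrt m$ than the evidence about any one label. This factor produces the exponent $5/6$.

\paragraph{The attack.}
We show that a leak of this size occurs in every mechanism. Accurate answers must reveal a little about each label. We give every point a hidden bit that favors one random half of its labels over the other. The population obtained by fixing the hidden bits and the one obtained by averaging over them both satisfy our assumption, and they generate the same data. The attack pools its evidence about the labels of a point to guess the hidden bit. Its last query then has different true accuracies in the two populations, so that no answer is right for both. Only this last query is adaptive.

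\paragraph{Scope.}
Our guarantees concern overfitting to the labels. They say nothing about new inputs, on which an analyst who knows the test points can behave arbitrarily. The mechanism is given $m$, and Proposition~\ref{prop:unknown} shows that this is necessary. The results are asymptotic: we have not optimized constants or logarithmic factors, and we report no experiments.

\subsection{Related work}

The closest work is that of Feldman, Frostig and Hardt~\cite{FFH19} and of Acharya and Suresh~\cite{AS20}. Both analyze exact answers, and both cover attackers who know the test points.

Mechanisms for reuse have mostly been studied for statistical queries on a hidden i.i.d.\ sample. Dwork et al.~\cite{DFH15} and Bassily et al.~\cite{BNS16} use differential privacy, which gives error about $k^{1/4}/\sqrt n$. On a small domain it also gives a cube-root rate for exponentially many queries, through private multiplicative weights~\cite{HR10}. Refinements take account of the variance~\cite{FS18} or the factorization norm~\cite{NT26} of the queries. Huh~\cite{Huh26} obtains an efficient mechanism with logarithmic dependence on $k$ for distributions that are dense in a known one. The Ladder~\cite{BH15} achieves a cube-root rate for the easier task of tracking the best score. To our knowledge, the minimax error has not been determined for public test points, even with two classes.

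On the negative side, Hardt and Ullman~\cite{HU14} and Steinke and Ullman~\cite{SU15} give attacks on general mechanisms in the i.i.d.\ model. Nissim et al.~\cite{NSS18} and Lyu and Talwar~\cite{LT25} obtain the $k^{1/4}/\sqrt n$ and cube-root lower bounds, respectively, for mechanisms that are also accurate on the sample. Lyu and Talwar ask whether this restriction can be removed. Our lower bound has no such restriction, but it uses the fixed design and does not bear on their question for i.i.d.\ samples.

Our mechanism draws on several known ideas. Checking an online learner against noisy data is the template of~\cite{HR10,GRU12}. Charging a record only for the failed checks that involve it, and retiring it when its budget is spent, follows~\cite{KMS21,FZ21,CL23}. Reasoning through the posterior mean of the data is due to Jung et al.~\cite{JLN20}. Gribelyuk et al.~\cite{GLL26} use privacy to show that an i.i.d.\ sample admits weights that undo its adaptive bias, which is close in spirit to our corrections. The $\sqrt m$ gain is a form of privacy amplification by random allocation~\cite{FS25}, in which the allocation is made by the unknown label. We prove the versions of these facts that we need.

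The first phase of our attack combines linear reconstruction~\cite{DN03} with a fingerprinting, or score, argument~\cite{BUV14,CWZ23}. Such combinations appear in~\cite{BUV14,LT25}. The second phase, with its two populations, is what handles arbitrary mechanisms and gives the dependence on $m$.

\section{Preliminaries}

Logarithms are natural, and constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Throughout, $n\ge2$ and $|Y|\ge2m$. A \emph{population} is a vector $\bpi=(\pi_1,\dots,\pi_n)$ of distributions on $Y$. Let $\Pi_m$ be the set of populations with $\pi_i(y)\le1/m$ for all $i$ and $y$. The labels $\by=(y_1,\dots,y_n)$ are independent, with $y_i\sim\pi_i$. For $q\in Y^n$ let
\[
\acc_\by(q)=\frac1n\sum_{i\in[n]}\ind(q_i=y_i),\qquad \acc_\bpi(q)=\frac1n\sum_{i\in[n]}\pi_i(q_i).
\]
A mechanism $\cM$ is a randomized algorithm that holds $\by$. In round $t\in[k]$ the analyst submits a query $q^t$, chosen from the earlier answers and private coins, and $\cM$ returns a number $a_t$. We define
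\[
\err_m(\cM)=\sup_{\bpi\in\Pi_m}\ \sup_{\text{analysts}}\ \E\Big[\max_{t\in[k]}|a_t-\acc_\bpi(q^t)|\Big].
\]
The minimax error in Theorem~\ref{thm:main} is $\inf_\cM\err_m(\cM)$. An attack that uses fewer than $k$ queries is padded arbitrarily.

\subsection{Random variables and concentration}

We use one martingale inequality. Its variance term counts the rare events that actually occur.

\begin{lem}\label{lem:mart}
Let $(U_e,I_e)$ be a finite adapted sequence with $|U_e|\le1$ and $I_e\in\{0,1\}$. Suppose that, conditionally on the past, $\E U_e=0$ and $\E U_e^2\le2\E I_e$. Let $b_e\in[-1,1]$ be determined by the past, and consider the running sums $X=\sum_e b_eU_e$ and $V=\sum_e b_e^2I_e$.
\begin{enumerate}
\item[(a)] For $|z|\le1/4$, the process $\exp(zX-4z^2V)$ is a supermartingale.
\item[(b)] Fix $v\ge0$ and $\lambda>0$. With probability at least $1-2e^{-\lambda}$, we have $|X|\le4(\sqrt{\lambda v}+\lambda)$ at all times at which $V\le v$.
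\end{enumerate}
\end{lem}
\begin{proof}
Condition on the past, and put $x=zb_e$ and $u=\E I_e$. Since $|x|\le1/4$,
\[
\E e^{xU_e-4x^2I_e}=\E e^{xU_e}-(1-e^{-4x^2})\,\E[e^{xU_e}I_e]\le1+2x^2u-\tfrac72x^2e^{-1/4}u\le1 .
\]
This proves (a). By Ville's inequality, a nonnegative supermartingale started at $1$ ever exceeds $e^\lambda$ with probability at most $e^{-\lambda}$. Applying this with $z$ and $-z$ gives $|X|\le4zV+\lambda/z$ at all times. Take $z=\min\{1/4,\sqrt{\lambda/(4v)}\}$.
\end{proof}

\section{Upper bound}

Fix a failure probability $\delta\in(0,1/2]$ and a large absolute constant $C_0$. Set
\[
L=\lfloor\log_2n\rfloor+2,\qquad \lambda=C_0\log(n/\delta),\qquad \ell=\log k+\lambda,
\]
\begin{equation}\label{eq:eta}
\eta=\max\left\{16\sqrt{\frac{\lambda\ell Lm}{n}},\ \min\left\{16\Big(\frac{\ell L\sqrt{\lambda k}}{n}\Big)^{1/2},\ 13\Big(\frac{\ell L\sqrt{\lambda m}}{n}\Big)^{1/3}\right\}\right\}.
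\end{equation}
If $\eta>1$, the mechanism always answers $0$ and has error at most $1/m$. We assume from now on that $\eta\le1$, and define a tolerance, a noise parameter and a budget by
\[
\gamma=\frac\eta m,\qquad \eps=\frac{\ell L}{\gamma n},\qquad T=\Big\lceil\frac{48}{\eta^2}\Big\rceil\le\frac{49}{\eta^2}.
\]
The two terms of the maximum in \eqref{eq:eta} ensure, respectively, that
\begin{equation}\label{eq:cond}
\eps\lambda\le\frac{\eta}{256}\qquad\text{and}\qquad \frac\eps m\sqrt{\lambda\min\{k,mT\}}\le\frac\eta{256}.
\end{equation}
The first of these also gives $\eps\sqrt{\lambda T}\le7/256$.

A \emph{cell} is a pair $c=(i,y)\in[n]\times Y$. We identify a query $q$ with its set of cells $\{(i,q_i):i\in[n]\}$. For a vector $F$ indexed by cells we write $F(A)=\sum_{c\in A}F(c)$. Each point $i$ is assigned an independent uniform fold $g_i\in[L]$, and we set
\[
P(i,y)=\frac{\pi_i(y)}n,\qquad S_j(i,y)=\frac Ln\,\ind(g_i=j,\ y_i=y).
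\]
Thus $P(q)=\acc_\bpi(q)$ and $\E S_j=P$.

The mechanism is Algorithm~\ref{alg:mech}. Fold $j$ keeps a counter $N_j(c)$ for each cell and a weight vector $w_j$ with two coordinates per cell. These are maintained for all cells, regardless of the folds and labels of the points. A cell is \emph{retired} from fold $j$ when its counter reaches $T$. Storing only nonzero entries, a query takes $O(nL)$ arithmetic and dictionary operations.

\begin{algorithm}[t]
\caption{The cascade mechanism.}
\label{alg:mech}
\begin{algorithmic}
\STATE Draw the folds $g_1,\dots,g_n$. Set all weights $w_j$ and counters $N_j(c)$ to zero.
\FOR{each query $q^t$}
\STATE $a_{t,0}\gets0$ and $A_{t,0}\gets\emptyset$.
\FOR{$j=1,\dots,L$}
\STATE $A_{t,j}\gets\{c\in q^t:N_j(c)<T\}$ and $\phi\gets(\ind_{A_{t,j}},\ \ind_{A_{t,j}}-\ind_{A_{t,j-1}})$.
\STATE $\hat a\gets a_{t,j-1}+\langle w_j,\phi\rangle$.
\STATE $\tilde a\gets S_j(A_{t,j})+L\xi/n$, where $\xi$ is fresh noise with density $\frac\eps2e^{-\eps|\xi|}$.
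\IF{$|\tilde a-\hat a|\le9j\gamma$}
\STATE \emph{Pass:} $a_{t,j}\gets\hat a$.
\ELSE
\STATE \emph{Miss:} $a_{t,j}\gets\tilde a$ and $w_j\gets w_j+\frac\gamma{2n}\,\mathrm{sign}(\tilde a-\hat a)\,\phi$. Increment $N_j(c)$ for all $c\in A_{t,j}$.
\ENDIF
\ENDFOR
\STATE Answer with $a_t$, the value $a_{t,L}$ clipped to $[0,1/m]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
For every $\bpi\in\Pi_m$ and every analyst, with probability at least $1-\delta$ the answers of Algorithm~\ref{alg:mech} satisfy
\[
\max_{t\in[k]}|a_t-\acc_\bpi(q^t)|\le(9L+4)\,\eta/m .
\]
\end{thm}

By conditioning on its coins we may assume that the analyst is deterministic. We call iteration $(t,j)$ a \emph{test}. Its \emph{outcome} is the word ``pass'' or, on a miss, the number $\tilde a$. The \emph{history} $\cH$ is the sequence of all $kL$ outcomes. The earlier outcomes determine the query, the set $A_{t,j}$ and the guess $\hat a$ of each test. From now on $N_j(c)$ denotes the final value of the counter.

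We call a quantity \emph{negligible} if it is at most $n^{O(1)}e^{-\Omega(\lambda)}$, with constants that do not depend on $C_0$. Since $16\sqrt{m/n}\le\eta\le1$, the numbers $L$, $T$, $1/\eta$ and $1/\gamma$ are all $n^{O(1)}$. For large enough $C_0$, a negligible probability is at most $\delta$.

The analysis works with the posterior means $P_j=\E[S_j\mid\cH]$. The key lemma, proved in Appendix~\ref{sec:posterior}, says that up to a small remainder the bias of a cell in a fold is controlled by the misses of that fold on that cell.

\begin{lem}\label{lem:posterior}
There are vectors $\tilde P_1,\dots,\tilde P_L$, determined by $\cH$, such that for all $j$ and $c$,
\begin{equation}\label{eq:tilt}
|\tilde P_j(c)-P(c)|\le22\eps\sqrt{\lambda N_j(c)}\;P(c)\le P(c).
\end{equation}
Moreover, except with negligible probability, $|P_j(A)-\tilde P_j(A)|\le2\gamma$ for all $j$ and all sets $A$ that contain at most one cell of each point.
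\end{lem}

The vector $\tilde P_j$ explains all the answers of fold $j$ at once.

\begin{lem}\label{lem:explain}
Except with negligible probability, every test satisfies $|a_{t,j}-\tilde P_j(A_{t,j})|\le(9j+4)\gamma$, and every miss satisfies $|a_{t,j}-\tilde P_j(A_{t,j})|\le4\gamma$.
\end{lem}
\begin{proof}
Let $F$ be the event that some noise variable has $|\xi|>\ell/\eps$. Its probability is at most $kLe^{-\ell}=Le^{-\lambda}$. Outside $F$ we always have $|\tilde a-S_j(A_{t,j})|\le\gamma$. Hence $|a_{t,j}-S_j(A_{t,j})|$ is at most $\gamma$ on a miss and at most $(9j+1)\gamma$ on a pass. The value $a_{t,j}$, the set $A_{t,j}$ and the type of outcome are determined by $\cH$. The same bounds therefore hold with $S_j$ replaced by $\E[S_j\mid\cH,F^c]$.

By Markov's inequality, $\Pr[F\mid\cH]\le\gamma/L$ except with negligible probability. Since $0\le S_j(A)\le L$, in that case $P_j(A)$ is within $\gamma$ of $\E[S_j(A)\mid\cH,F^c]$ for every $A$. Passing from $P_j$ to $\tilde P_j$ costs another $2\gamma$ by Lemma~\ref{lem:posterior}.
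\end{proof}

The rest of the argument is deterministic.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a history for which the conclusion of Lemma~\ref{lem:explain} holds. Let $K_j\le k$ be the number of misses of fold $j$, and let $D_j$ be the set of cells that it ever retires. A miss increments at most $n$ counters, so
\begin{equation}\label{eq:count}
\sum_cN_j(c)\le nK_j\qquad\text{and}\qquad|D_j|\le nK_j/T .
\end{equation}
Put $\tilde P_0=0$ and define
\[
w_1^*=(\tilde P_1,\,0),\qquad w_j^*=\big(\tilde P_j-\tilde P_{j-1},\ \tilde P_{j-1}\cdot\ind_{D_j\cup D_{j-1}}\big)\quad(j\ge2),
\]
where the product is coordinatewise. For $j\ge2$, the sets $A_{t,j}$ and $A_{t,j-1}$ differ only within $D_j\cup D_{j-1}$. Thus in every test, including those with $j=1$,
\[
\langle w_j^*,\phi\rangle=\tilde P_j(A_{t,j})-\tilde P_{j-1}(A_{t,j-1}).
\]

Consider a miss of fold $j$, and let $\sigma=\mathrm{sign}(\tilde a-\hat a)$. With $w_j$ denoting the weights before the update,
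\[
\sigma\big(a_{t,j}-a_{t,j-1}-\langle w_j,\phi\rangle\big)>9j\gamma .
\]
By Lemma~\ref{lem:explain}, $a_{t,j}-a_{t,j-1}$ is within $4\gamma+(9(j-1)+4)\gamma=(9j-1)\gamma$ of $\langle w_j^*,\phi\rangle$. Therefore $\sigma\langle w_j^*-w_j,\phi\rangle>\gamma$. Since $\|\phi\|_2^2\le2n$, the update decreases $\|w_j^*-w_j\|_2^2$ by at least $\gamma^2/n-\gamma^2/(2n)$. It follows that
\begin{equation}\label{eq:perceptron}
K_j\le2n\|w_j^*\|_2^2/\gamma^2 .
\end{equation}

We now bound these norms. The entries of $P$ sum to $1$ and are at most $1/(mn)$, and $0\le\tilde P_j\le2P$ by \eqref{eq:tilt}. Hence $\|w_1^*\|_2^2\le4/(mn)$ and $K_1\le8m/\eta^2\le n$. By \eqref{eq:tilt} and \eqref{eq:count},
\[
\|\tilde P_j-P\|_2^2\le\frac{484\,\eps^2\lambda K_j}{m^2n}.
\]
For $j\ge2$ this gives
\[
\|w_j^*\|_2^2\le\Big(968\,\eps^2\lambda+\frac4T\Big)\frac{K_j+K_{j-1}}{m^2n}.
\]
Substituting into \eqref{eq:perceptron}, and using $\eps^2\lambda\le\eta^2/256^2$ and $T\ge48/\eta^2$, we obtain
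\[
K_j\le\Big(\frac{1936}{256^2}+\frac16\Big)(K_j+K_{j-1})\le\frac{K_j+K_{j-1}}3 .
\]
Thus $K_j\le K_{j-1}/2$, and $K_L\le n/2^{L-1}<1$.

So the last fold never misses. Its counters are zero, which means that $A_{t,L}=q^t$ and, by \eqref{eq:tilt}, that $\tilde P_L=P$. Lemma~\ref{lem:explain} now reads $|a_{t,L}-\acc_\bpi(q^t)|\le(9L+4)\gamma$. Clipping does not increase the error.
\end{proof}

\begin{cor}\label{cor:upper}
There is a mechanism with $\err_m(\cM)=O(\Phi(n,m,k)\log^{5/2}n)$.
\end{cor}
\begin{proof}
Take $\delta=1/n$, which is at most $\eta$. The error never exceeds $1/m$, so its expectation is at most $\min\{1,(9L+5)\eta\}/m$. This also holds when $\eta>1$. We have $L,\lambda=O(\log n)$ and $\ell=O(\log(2k)\log n)$. The first and third expressions in \eqref{eq:eta}, multiplied by $L/m$, thus exceed the corresponding terms of \eqref{eq:rate} by a factor $O(\log^{5/2}n)$. If $k\le n^2$, then $\ell=O(\log n)$ and the same is true of the second expression. If $k>n^2$, then $k^{1/4}/(m\sqrt n)>1/m$, and deleting this term does not change $\Phi$.
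\end{proof}

\section{Attacks on arbitrary mechanisms}

In this section we fix a mechanism $\cM$ with $\err_m(\cM)\le\alpha$ and bound $\alpha$ from below. All our attacks begin with the same non-adaptive phase, which forces the answers to correlate with the labels. They differ in how they use this correlation.

We use $2m$ labels, written as pairs $(r,v)\in[m]\times\{\pm1\}$, and we write $y_i=(r_i,v_i)$. For $\theta\in[-1,1]^m$ let
\[
\pi_\theta(r,v)=\frac{1+v\theta_r}{2m}.
\]
This is a distribution whose probabilities are at most $1/m$.

\subsection{Reconstruction phase}

We first choose the queries.

\begin{lem}\label{lem:design}
For all integers $d,p\ge1$ there is a set $\cZ\subseteq\{\pm1\}^{dp}$ of size at most $100\,d\,2^p$ such that for all $x\in\mathbb R^{dp}$,
\[
\|x\|_2^2\le2\sqrt d\,\|x\|_\infty\max_{z\in\cZ}|\langle z,x\rangle| .
\]
For $d=1$, size $2^{p-1}$ suffices.
\end{lem}
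\begin{proof}
For $d=1$ take all sign vectors with first coordinate $1$, so that the maximum is $\|x\|_1$. In general, draw $J=100d$ uniform vectors $z^1,\dots,z^J\in\{\pm1\}^d$. Khintchine's inequality~\cite{Sza76} gives $\E|\langle z^1,x\rangle|\ge1/\sqrt2$ for unit $x\in\mathbb R^d$. By symmetrization and the contraction principle~\cite{LT91}, with independent uniform signs $\sigma_j$,
\[
\E\sup_{\|x\|_2=1}\Big(\E|\langle z^1,x\rangle|-\frac1J\sum_j|\langle z^j,x\rangle|\Big)\le\frac2J\,\E\Big\|\sum_j\sigma_jz^j\Big\|_2\le2\sqrt{d/J}=\frac15 .
\]
Hence some choice of the vectors satisfies $\frac1J\sum_j|\langle z^j,x\rangle|\ge\frac12\|x\|_2$ for all $x\in\mathbb R^d$. Let $\cZ$ consist of all concatenations $(\pm z^j,\dots,\pm z^j)$ of $p$ signed copies of one $z^j$. For $x=(x^1,\dots,x^p)\in(\mathbb R^d)^p$,
\[
\max_{z\in\cZ}|\langle z,x\rangle|=\max_j\sum_{g\in[p]}|\langle z^j,x^g\rangle|\ge\frac12\sum_{g\in[p]}\|x^g\|_2 .
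\]
The claim follows from $\|x^g\|_2^2\le\sqrt d\,\|x\|_\infty\|x^g\|_2$.
\end{proof}

The reconstruction phase has parameters $M\in\{1,m\}$, $h\in(0,1/2]$ and integers $d,p\ge1$ with $B=dp\le n$. Form $B$ disjoint blocks of $\lfloor n/B\rfloor$ points each. Draw a matrix $\Theta\in[-h,h]^{B\times M}$ whose entries are independent with density
\[
f(x)=\frac{15}{16h}\Big(1-\frac{x^2}{h^2}\Big)^2 .
\]
This density vanishes at $\pm h$, and its Fisher information is $\int(f')^2/f=10/h^2$. For a point $i$ in block $b$, let $\theta_i\in\mathbb R^m$ be row $b$ of $\Theta$ padded with zeros. For a point outside the blocks let $\theta_i=0$. The population is $\pi_i=\pi_{\theta_i}$.

For every $r\in[M]$ and $z\in\cZ$, the analyst submits the query that predicts $(r,z_b)$ on block $b$ and $(1,1)$ outside the blocks. Its true accuracy is
\begin{equation}\label{eq:linear}
\frac1{2m}+\frac{\lfloor n/B\rfloor}{2mn}\,\langle z,\Theta^r\rangle,
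\end{equation}
where $\Theta^r$ is column $r$. The analyst then computes a matrix $\hat\Theta\in[-h,h]^{B\times M}$ that minimizes the largest discrepancy between \eqref{eq:linear} and the answers, breaking ties lexicographically. Define $\hat\theta_i$ from $\hat\Theta$ as $\theta_i$ was defined from $\Theta$. The correlation of interest is
\[
G=\sum_{i\in[n]}\frac{v_i\,\hat\theta_{i,r_i}}{1+v_i\theta_{i,r_i}}=\langle\hat\Theta,\Sigma\rangle,\qquad\text{where }\Sigma=\nabla_\Theta\log\Pr[\,\by\mid\Theta\,].
\]

\begin{lem}\label{lem:corr}
If $M|\cZ|\le k$ and $m\alpha\le h/(1280\sqrt d)$, then $\E G\ge BM/2$.
\end{lem}
\begin{proof}
Let $\Delta$ be the largest error of the mechanism in this phase, so that $\E\Delta\le\alpha$. Both $\Theta$ and $\hat\Theta$ fit the answers to within $\Delta$. Since $\lfloor n/B\rfloor\ge n/(2B)$, we get $|\langle z,\hat\Theta^r-\Theta^r\rangle|\le8mB\Delta$ for all $z$ and $r$. Applying Lemma~\ref{lem:design} to each column gives
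\[
\E\|\hat\Theta-\Theta\|_F^2\le M\cdot2\sqrt d\cdot2h\cdot8mB\alpha\le h^2BM/40 .
\]

The queries are fixed, so $\hat\Theta$ is a function of $\by$ and the coins of $\cM$. We integrate by parts in one entry $\Theta_{b,r}$, as in the proof of the van Trees inequality~\cite{GL95}. The boundary terms vanish, and so
\[
\E\Big[(\hat\Theta_{b,r}-\Theta_{b,r})\Big(\Sigma_{b,r}+\frac{f'(\Theta_{b,r})}{f(\Theta_{b,r})}\Big)\Big]=1 .
\]
Sum over the entries, and use $\E[\Sigma\mid\Theta]=0$ and the Cauchy--Schwarz inequality:
\[
\E G\ge BM-\sqrt{\frac{h^2BM}{40}\cdot\frac{10BM}{h^2}}=\frac{BM}2 .\qedhere
\]
\end{proof}

This already yields the non-adaptive term of the rate.

\begin{cor}\label{cor:static}
$\alpha=\Omega\big(\min\{1/m,\sqrt{\log(2k)/(mn)}\}\big)$.
\end{cor}
\begin{proof}
Take $M=d=1$, $p=\min\{n,1+\lfloor\log_2k\rfloor\}$ and $h=\min\{\frac12,\frac13\sqrt{pm/n}\}$. Then $|\cZ|=2^{p-1}\le k$. Given $\Theta$, the points make independent mean-zero contributions to $\Sigma$, each with variance at most $1/(m(1-h^2))\le4/(3m)$. Hence $\E G\le h\sqrt p\cdot\sqrt{4n/(3m)}<p/2$. By Lemma~\ref{lem:corr}, $m\alpha>h/1280$.
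\end{proof}

\subsection{Two-population attack}

A correlation with the labels lets the analyst inflate the empirical accuracy, but the mechanism is free to correct for that. Algorithm~\ref{alg:attack} instead produces a query whose true accuracy cannot be determined from the data.

The attack uses a complex Riesz product, a device of Salem and Zygmund~\cite{SZ47}, in place of a weighted majority vote. Its advantage is that it is bounded and its correlation with each voter is exactly linear in that voter's weight. We write $\mathrm i=\sqrt{-1}$.

\begin{algorithm}[t]
\caption{The two-population attack.}
\label{alg:attack}
\begin{algorithmic}
\STATE \textbf{Input:} parameters $d,p,h$ and sign vectors $\zeta_1,\dots,\zeta_n\in\{\pm1\}^m$.
\STATE Run the reconstruction phase with $M=m$ to obtain $\hat\theta_1,\dots,\hat\theta_n$.
\STATE For each $i$, draw an independent sign $\hat u_i$ with mean
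\[
F_i=e^{-1/2}\,\mathrm{Im}\prod_{r\in[m]}\Big(1+\mathrm i\,\frac{\zeta_{i,r}\,\hat\theta_{i,r}}{h\sqrt m}\Big).
\]
\STATE Submit the query $q$ with $q_i=(1,\ \zeta_{i,1}\hat u_i)$.
\end{algorithmic}
\end{algorithm}

The algorithm is well defined because $|F_i|\le e^{-1/2}(1+1/m)^{m/2}\le1$. If $\hat\theta_i$ is fixed and $\zeta_i$ is uniform, expanding the product gives
\begin{equation}\label{eq:riesz}
\E_{\zeta_i}[\zeta_{i,r}F_i]=\frac{\hat\theta_{i,r}}{h\sqrt{em}}\qquad\text{for every }r\in[m].
\end{equation}

\begin{lem}\label{lem:attack}
If $dp\le n$, $101\,md\,2^p\le k$ and $h\in(0,1/2]$, then
\[
m\alpha\ge\min\left\{\frac h{1280\sqrt d},\ \frac{dp\sqrt m}{53\,hn}\right\}.
\]
\end{lem}
\begin{proof}
The attack makes at most $k$ queries. We may assume that $m\alpha\le h/(1280\sqrt d)$.

Draw $\Theta$ as before. Independently, draw uniform $\zeta_i\in\{\pm1\}^m$ and uniform hidden bits $u_i\in\{\pm1\}$. Define two populations by
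\[
\pi_i=\pi_{\theta_i},\qquad\pi_i'=\pi_{\theta_i+u_i\zeta_i/2}.
\]
Both lie in $\Pi_m$, since $h\le1/2$. Draw the labels from $\bpi'$ and run the attack with input $\zeta$. Let $a$ be the answer to its last query $q$.

Conditionally on $(\Theta,\zeta,u)$, this is an interaction between $\cM$ and a fixed analyst on the population $\bpi'$. Averaging $\pi_i'$ over $u_i$ gives $\pi_i$, and the attack does not use $u$. So conditionally on $(\Theta,\zeta)$ alone, it is an interaction between $\cM$ and the same analyst on the population $\bpi$. The guarantee of $\cM$ applies under both conditionings. Thus $\E|a-\acc_{\bpi'}(q)|\le\alpha$ and $\E|a-\acc_\bpi(q)|\le\alpha$, and therefore
\begin{equation}\label{eq:two}
2\alpha\ge\E\big[\acc_{\bpi'}(q)-\acc_\bpi(q)\big]=\frac1{4mn}\sum_i\E[u_i\hat u_i].
\end{equation}

Now condition on $\Theta$, $\zeta$, $\by$ and the coins of $\cM$. The signs $u_i$ and $\hat u_i$ are then independent. The mean of $\hat u_i$ is $F_i$, and by Bayes' rule the mean of $u_i$ is
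\[
\frac{v_i\,\zeta_{i,r_i}}{2(1+v_i\theta_{i,r_i})}.
\]
The law of $\by$ given $(\Theta,\zeta)$ does not depend on $\zeta$, and the reconstruction phase does not use $\zeta$. Hence $\zeta$ is independent of $(\Theta,\by,\hat\Theta)$, and this triple has the same law as in Lemma~\ref{lem:corr}. Averaging over $\zeta$ with \eqref{eq:riesz}, we obtain
\[
\sum_i\E[u_i\hat u_i]=\frac{\E G}{2h\sqrt{em}}\ge\frac{dp\sqrt m}{4h\sqrt e}.
\]
Substitute this into \eqref{eq:two} and use $32\sqrt e<53$.
\end{proof}

It remains to choose the parameters. Together with Corollary~\ref{cor:upper}, the next theorem proves Theorem~\ref{thm:main}.

\begin{thm}\label{thm:lower}
Every mechanism has $\err_m(\cM)=\Omega(\Phi(n,m,k)/\log^{1/3}n)$.
\end{thm}
\begin{proof}
If $m>n$, Corollary~\ref{cor:static} gives $\alpha=\Omega(1/m)$. If $k<202m$, then $k^{1/4}/(m\sqrt n)=O(1/\sqrt{mn})$ and the corollary again suffices. So assume that $m\le n$ and $k\ge202m$, and put $N=n/\sqrt m\in[1,n]$. In view of the corollary, it is enough to show that
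\begin{equation}\label{eq:goal}
m\alpha=\Omega\Big(\min\Big\{1,\ \frac{(k/m)^{1/4}}{\sqrt N},\ \Big(\frac{\log 2k}{N}\Big)^{1/3}\Big\}\Big/\log^{1/3}n\Big).
\end{equation}

In Lemma~\ref{lem:attack} take $h=\min\{1/2,\ d^{3/4}\sqrt{p/N}\}$. Then $dp/(hN)\ge h/\sqrt d$, and so
\begin{equation}\label{eq:dp}
m\alpha=\Omega\big(\min\{d^{-1/2},\ d^{1/4}\sqrt{p/N}\}\big)
\end{equation}
for all $d$ and $p$ that the lemma allows. The choice $p=1$ and $d=\min\{\lfloor k/(202m)\rfloor,\lfloor N^{2/3}\rfloor\}$ is allowed and gives
\begin{equation}\label{eq:smallk}
m\alpha=\Omega\big(\min\{(k/m)^{1/4}N^{-1/2},\ N^{-1/3}\}\big).
\end{equation}
This proves \eqref{eq:goal} when $k<(11n)^4$, since then $\log 2k=O(\log n)$.

If $k\ge(11n)^4$, take $p=\min\{\lfloor\frac12\log_2k\rfloor,\lfloor N\rfloor\}$ and $d=\lfloor(N/p)^{2/3}\rfloor$. We have $dp\le N\le n$ and $101md2^p\le101n^2\sqrt k\le k$. Now \eqref{eq:dp} gives $m\alpha=\Omega((p/N)^{1/3})$, which implies \eqref{eq:goal}.
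\end{proof}

\subsection{Faithful mechanisms and unknown $m$}

Two features of Algorithm~\ref{alg:mech} may look undesirable. Its answers can be far from the empirical accuracy, and it must be given $m$. We show that both are necessary, starting with the formal version of Theorem~\ref{thm:faithful-intro}.

\begin{thm}\label{thm:faithful}
Let $m\le n$. Suppose that $\err_m(\cM)\le\alpha$, and that $\E\max_t|a_t-\acc_\by(q^t)|\le\alpha$ for all $\bpi\in\Pi_m$ and all analysts. Then
\[
\alpha=\Omega\big(\min\{k^{1/4}/\sqrt{mn},\ m^{-2/3}n^{-1/3}\}\big).
\]
\end{thm}
\begin{proof}
For $k<202$ this follows from Corollary~\ref{cor:static}. Otherwise put $N=n/m$ and run the reconstruction phase with
\[
M=p=1,\qquad d=\min\{\lfloor k/202\rfloor,\lfloor N^{2/3}\rfloor\},\qquad h=\tfrac12d^{3/4}N^{-1/2}\le\tfrac12 .
\]
The claim is that $m\alpha=\Omega(d^{1/4}N^{-1/2})$. It holds if $m\alpha>h/(1280\sqrt d)$, so by Lemma~\ref{lem:corr} we may assume that $\E G\ge d/2$.

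The analyst, who knows $\Theta$, computes $\Gamma_i(r,v)=v\hat\theta_{i,r}/(h(1+v\theta_{i,r}))$. This function vanishes for $r>1$, is bounded by $2$ in absolute value, and has mean zero under $\pi_i$. Its average $\bar\Gamma_i$ over the $2m$ labels satisfies $|\bar\Gamma_i|\le2/m$. Hence
\[
\psi_i(r,v)=\frac{\ind(r=1)}4+\frac1{4m}+\frac{\Gamma_i(r,v)-\bar\Gamma_i}8
\]
is a probability distribution. The last query draws $q_i$ from $\psi_i$. The first two terms of $\psi_i$ do not depend on the data, and $\bar\Gamma_i$ is the same for all labels, so
\[
\E\big[\ind(q_i=y_i)-\pi_i(q_i)\big]=\E\Big[\psi_i(y_i)-\sum_y\pi_i(y)\psi_i(y)\Big]=\frac{\E\,\Gamma_i(y_i)}8 .
\]
Summing over $i$ gives
\[
2\alpha\ge\E[\acc_\by(q)-\acc_\bpi(q)]=\frac{\E G}{8hn}\ge\frac d{16hn},
\]
that is, $m\alpha\ge d^{1/4}N^{-1/2}/16$.
\end{proof}

\begin{prop}\label{prop:unknown}
Let $k\ge202mn$. If $\err_m(\cM)\le\alpha\le1/(2560m)$, then
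\[
\err_1(\cM)=\Omega\big(\min\{1,\ 1/(mn\alpha^2)\}\big).
\]
\end{prop}
\begin{proof}
Run the reconstruction phase with $M=m$, $p=1$, $h=1/2$ and $d=\min\{n,\lfloor(2560m\alpha)^{-2}\rfloor\}$. Lemma~\ref{lem:corr} gives $\E G\ge dm/2$. Tell the analyst $\Theta$ and $r_1,\dots,r_n$. Its last query is $q_i=(r_i,v_i')$, where $v_i'$ is a random sign with mean
\[
\frac{3\,\hat\theta_{i,r_i}}{2(1-\theta_{i,r_i}^2)}\in[-1,1].
\]

Conditionally on $(\Theta,r_1,\dots,r_n)$, the labels come from a population $\bpi'\in\Pi_1$ in which $v_i$ has mean $\theta_{i,r_i}$. Conditionally on $(\Theta,\by)$, they come from the population of point masses at $\by$, which also lies in $\Pi_1$. The analyst is fixed under both conditionings. Using the identity $(v-\theta)/(1-\theta^2)=v/(1+v\theta)$ for $v=\pm1$, we get
\[
2\,\err_1(\cM)\ge\E[\acc_\by(q)-\acc_{\bpi'}(q)]=\frac1{2n}\sum_i\E[v_i'(v_i-\theta_{i,r_i})]=\frac{3\,\E G}{4n}\ge\frac{3dm}{8n}.\qedhere
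\]
\end{proof}

For example, let $m\le\sqrt n$ and let $k\ge202mn$ be polynomial in $n$. A mechanism that attains the optimal rate on $\Pi_m$ has error $\tilde\Omega(m^{2/3}n^{-1/3})$ on $\Pi_1$, where the optimal rate is $\tilde\Theta(n^{-1/3})$. So no single mechanism is near-optimal for all $m$.

\appendix

\section{Proof of Lemma~\ref{lem:posterior}}
\label{sec:posterior}

Call $\omega_i=(g_i,y_i)$ the \emph{state} of point $i$. The states are independent. Fix $i$ and condition on the states $\omega_{-i}$ of the other points. All bounds below are uniform in $i$ and $\omega_{-i}$.

The state $\omega_i$ equals $s=(j,y)$ with probability $p_s=\pi_i(y)/L$. Let $Q_s$ be the law of the history given $\omega_i=s$, so that its actual law is $Q=\sum_sp_sQ_s$. Let $Q_0$ be its law when point $i$ is omitted from every $S_j$ and the algorithm is otherwise unchanged. We write $\E_0$ for expectation under $Q_0$, and $N_s$ for $N_j(i,y)$.

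\paragraph{A single test.}
We say that test $(t,j)$ \emph{touches} the state $(j,y)$ if $(i,y)\in A_{t,j}$. This is determined by the earlier outcomes. A query contains one cell of point $i$, so \emph{each test touches at most one state}. The number of misses that touch $s$ is $N_s\le T$.

Given the earlier outcomes, a test has the same outcome distribution under $Q_s$ and $Q_0$ unless it touches $s$. If it does, the two distributions differ by a shift of $\xi$ by one. The likelihood ratio of the outcome then lies in $[e^{-\eps},e^\eps]$, and we write it as $1+2\eps U$ with $|U|\le1$. Put $U=0$ for a test that touches no state, and let $I$ indicate a miss.

Under $Q_0$ and given the past, $\E_0U=0$. Because ``pass'' is a single outcome, $U$ is constant on it, and so
\[
\E_0[\,|U|(1-I)]=\big|\E_0[U(1-I)]\big|=\big|\E_0[UI]\big|\le\E_0I .
\]
Hence $\E_0U^2\le\E_0|U|\le2\E_0I$, and Lemma~\ref{lem:mart} applies under $Q_0$.

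\paragraph{A single state.}
Let $\Lambda_s$ be the running product of $1+2\eps U$ over the tests that touch $s$. Its final value is $dQ_s/dQ_0$. Apply Lemma~\ref{lem:mart}(a) with $z=4\eps$ and with $b$ the indicator of touching $s$. Since $(1+2\eps U)^2\le e^{4\eps U}$, the final value satisfies $\E_0\Lambda_s^2\le e^{64\eps^2T}\le2$. By the Cauchy--Schwarz inequality, every event $F$ satisfies
\begin{equation}\label{eq:change}
Q_s[F]\le\sqrt{2Q_0[F]}\qquad\text{and hence}\qquad Q[F]\le\sqrt{2Q_0[F]} .
\end{equation}

Let $\Lambda_s^\circ$ be the process $\Lambda_s$ stopped when it first exceeds $2$, so that $0\le\Lambda_s^\circ\le3$. Its increments are $4\eps bU$. Here $b\in[0,1]$ is half its current value if the test touches $s$ and the process has not stopped, and $b=0$ otherwise. Thus $\sum b^2I\le N_s$. We apply Lemma~\ref{lem:mart}(b) for each $v\in\{0,\dots,T\}$. Outside an event $F_s$ with $Q_0[F_s]\le2(T+1)e^{-\lambda}$, we have at all times
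\begin{equation}\label{eq:onestate}
|\Lambda_s^\circ-1|\le16\eps\big(\sqrt{\lambda N_s}+\lambda\big)\le\frac7{16}+\frac1{16}.
\end{equation}
In particular, outside $F_s$ the process never stops and $\Lambda_s=\Lambda_s^\circ$.

\paragraph{The average over states.}
This is the step that gains a factor of $\sqrt m$. Put $\Lambda=\sum_sp_s\Lambda_s$ and $\Lambda^\circ=\sum_sp_s\Lambda_s^\circ$. A test changes at most one summand. If it touches $s=(j,y)$, the increment of $\Lambda^\circ$ is
\[
\frac{4\eps}{mL}\,b'U,\qquad\text{where } b'=m\pi_i(y)\,b\in[0,1].
\]
There are $kL$ tests, so $\sum b'^2I\le kL$. Since $\sum_y(m\pi_i(y))^2\le m$, we also have
\[
\sum b'^2I\le\sum_{j,y}(m\pi_i(y))^2N_j(i,y)\le LmT .
\]
Apply Lemma~\ref{lem:mart}(b) with $v=L\min\{k,mT\}$. From here on all processes are evaluated at the end of the interaction. By \eqref{eq:cond}, except with $Q_0$-probability $2e^{-\lambda}$,
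\[
|\Lambda^\circ-1|\le\frac{16\eps}{mL}\Big(\sqrt{\lambda L\min\{k,mT\}}+\lambda\Big)\le\frac\eta{16}+\frac\eta{16}.
\]
The effect of stopping is
\[
\E_0|\Lambda-\Lambda^\circ|\le\sum_sp_s\,\E_0[(\Lambda_s+3)\ind_{F_s}]=\sum_sp_s\big(Q_s[F_s]+3Q_0[F_s]\big),
\]
which is negligible by \eqref{eq:change}. By Markov's inequality, the event $F'=\{|\Lambda-1|>\eta/4\}$ therefore has negligible $Q_0$-probability.

\paragraph{The posterior.}
By Bayes' rule, $\Pr[\omega_i=s\mid\cH,\omega_{-i}]=p_s\Lambda_s/\Lambda$. For $s=(j,y)$ and $c=(i,y)$, define
\[
\beta_j(c)=22\eps\sqrt{\lambda N_j(c)},\qquad W_j(c)=\Big(\Big|\frac{\Lambda_s}\Lambda-1\Big|-\beta_j(c)-\eta\Big)_+ .
\]
Outside $F_s\cup F'$, inequalities \eqref{eq:onestate} and \eqref{eq:cond} give
\[
\Big|\frac{\Lambda_s}\Lambda-1\Big|\le\frac43\Big(16\eps\sqrt{\lambda N_s}+\frac\eta{16}+\frac\eta4\Big)\le\beta_j(c)+\eta,
\]
so $W_j(c)=0$ there. Since $dQ/dQ_0=\Lambda$,
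\[
\E_QW_j(c)\le\E_Q\Big[\Big(\frac{\Lambda_s}\Lambda+1\Big)\ind_{F_s\cup F'}\Big]=Q_s[F_s\cup F']+Q[F_s\cup F'] .
\]
This is negligible by \eqref{eq:change}, and it remains so after averaging over $\omega_{-i}$.

We now remove the conditioning on $\omega_{-i}$. By the tower property,
\[
P_j(c)=\frac Ln\Pr[\omega_i=s\mid\cH]=P(c)\;\E\Big[\frac{\Lambda_s}\Lambda\,\Big|\,\cH\Big].
\]
Define $\tilde P_j(c)$ by clipping $P_j(c)$ to the interval with endpoints $(1\pm\beta_j(c))P(c)$. Then \eqref{eq:tilt} holds, because $\beta_j(c)\le22\cdot7/256<1$. The number $\beta_j(c)$ is determined by $\cH$, so Jensen's inequality gives
\[
|P_j(c)-\tilde P_j(c)|\le\eta P(c)+P(c)\,\E[W_j(c)\mid\cH].
\]
The entries of $P$ sum to $1$. Hence $\sum_{j,c}P(c)\,\E[W_j(c)\mid\cH]$ has negligible expectation, and it is at most $\gamma$ except with negligible probability. On that event, every set $A$ with at most one cell of each point satisfies
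\[
|P_j(A)-\tilde P_j(A)|\le\eta P(A)+\gamma\le\frac\eta m+\gamma=2\gamma
\]
for all $j$. This completes the proof. \qed

\end{document}
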